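# The Detection Threshold for HMMs with Two Aliased States

Claude

*Autonomous unpublished manuscript*

## Abstract

Two states of a hidden Markov model (HMM) are *aliased* if they share an output distribution. Weiss and Nadler gave a consistent test for the presence of such a pair. From $T$ outputs, it detects aliasing whose strength $\sigma$ is well above $T^{-1/2}$. We determine how far this can be improved. Let $I$ be the Kullback–Leibler rate between the aliased HMM and the HMM obtained by merging the pair. For known output distributions and an unknown, uniformly mixing transition matrix, detection has a sharp threshold. It lies at $TI=\frac12\log\log T$ if some two output distributions overlap, and at $TI=\log\log\log T$ if they are mutually singular. Above the threshold a single test has vanishing error, and below it no test beats guessing. We also determine $I$ up to a constant factor. When one aliased state is long-lived, $I$ is of order $\sigma^\alpha$ with $1<\alpha<2$, so aliasing far weaker than $T^{-1/2}$ can be detected.

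## 1 Introduction

An ion channel may have two conformations that carry the same current, and a robot may visit two places that look the same to its sensors. Such aliased states leave no trace in the distribution of a single output. They can be found only from the way outputs follow one another.

Weiss and Nadler (2015) analyzed HMMs with exactly one aliased pair (2A-HMMs). Before estimating the transition matrix, their algorithm tests whether a pair is present. It estimates a moment matrix that vanishes without aliasing and otherwise has a single nonzero singular value $\sigma$. They prove that the test is consistent, but give no lower bound. This leaves two questions:

- *Information.* How many outputs are needed to tell a given 2A-HMM from the HMM in which the pair is merged?
- *Adaptation.* How many more are needed when the transition probabilities are unknown?

For independent samples from a mixture, such questions have a long history. The Fisher information can be infinite (Li et al., 2009), and sparse components can be detected below the parametric rate (Donoho and Jin, 2004; Cai and Wu, 2014). An unknown component can make the likelihood ratio diverge and cost local power (Liu et al., 2003; Hall and Stewart, 2005; Azaïs et al., 2006). Iterated logarithms are also a familiar price of adaptation in nonparametric testing (Spokoiny, 1996).

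For HMMs less is known. Gassiat and Keribin (2000) showed that the likelihood ratio for one state against two diverges. Abraham et al. (2023) found minimax estimation rates for two-state HMMs near independence. Pham et al. (2026) quantified recovery when Gaussian outputs nearly coincide. To our knowledge, no detection boundary for aliasing has been obtained.

**Main results.** We answer both questions, uniformly over a class of mixing 2A-HMMs.

First, the information per output is of order $\sigma^2$, $\sigma^2\log(1/\sigma)$ or $\sigma^\alpha$ with $1<\alpha<2$ (Theorem 1). The regime is decided by the scalar $\kappa$ in the Weiss–Nadler decomposition, which their test does not use. The exponent $\alpha$ is a tail index in the sense of Kesten (1973). The same mechanism produces fractional powers in Lyapunov exponents of i.i.d. matrix products (Derrida and Hilhorst, 1983; Genovese et al., 2017). Here the matrices are dependent and signed, and we need bounds that are uniform across the transition.

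Second, we find the price of adaptation with its exact constant (Theorem 2). It is $\frac12\log\log T$ when outputs overlap, however slightly, and $\log\log\log T$ when they do not. The proof identifies the alternatives with lines below a convex curve. The two answers reflect the difference between covering a smooth curve and a polygon by caps, as in Bárány and Larman (1988).

## 2 Definitions & Problem Setup

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $D(\cdot\|\cdot)$ for Kullback–Leibler divergence, and $\log_+x=\max(\log x,0)$. The oscillation of a vector is its largest entry minus its smallest. Unless stated otherwise, positive constants $c,C$ depend only on the output densities and on the number $\eta$ below. The same holds for $O(\cdot)$ and $\asymp$.

**Hidden Markov Models.** Fix $d\ge2$ known densities $f=(f_1,\dots,f_d)^{\mathsf T}$ with respect to a common measure. We call the outputs *disjoint* if $f_if_j=0$ a.e. for all $i\ne j$, and *overlapping* otherwise. All HMMs are stationary, and transition matrices are column stochastic. We observe $Y_1,\dots,Y_T$, and $\mathcal F_s$ is generated by $Y_1,\dots,Y_s$.

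**2-Aliased HMMs.** A 2A-HMM $H$ has $d+1$ states of positive stationary probability. Two of them emit $\phi=f_{i_0}$, and each other density is emitted by one state. Let $\beta$ be the stationary share of the first aliased state within the pair.

Consider a vector in $\mathbb R^{d+1}$ with entries $m',m''$ on the pair. Replace these entries by $m'+m''$, and append the extra coordinate $(1-\beta)m'-\beta m''$. In the new coordinates the transition matrix takes the form
$$\begin{pmatrix}\bar A&\delta^{\rm out}\\ (\delta^{\rm in})^{\mathsf T}&\kappa\end{pmatrix}.$$
This is the decomposition in Lemma 1 of Weiss and Nadler (2015). The matrix $\bar A$ is stochastic. Let $\pi$ be its stationary distribution and put $a=\bar A_{i_0i_0}$. The *merged version* of $H$ is the non-aliased HMM with transition matrix $\bar A$.

The moment matrix of their test is $R=\delta^{\rm out}(\delta^{\rm in})^{\mathsf T}=\sigma uv^{\mathsf T}$, with $|u|=|v|=1$. By their Theorem 1, $H$ is minimal iff $\sigma>0$. After rescaling the extra coordinate, which we label $*$, the output density is
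$$p_H(y_1,\dots,y_s)=(\mathbf 1^{\mathsf T},0)\,\tilde F(y_s)\tilde A\cdots\tilde A\tilde F(y_1)\binom{\pi}{0},\qquad \tilde A=\begin{pmatrix}\bar A&u\\ \sigma v^{\mathsf T}&\kappa\end{pmatrix},\tag{1}$$
where $\tilde F(y)=\operatorname{diag}(f(y),\phi(y))$. The two outer vectors are fixed by $\tilde A$. In particular $\mathbf 1^{\mathsf T}u=0$.

**Assumptions.** Fix $\eta\in(0,1/d)$ and put $\theta=1-\eta$.

- **(A1)** The densities $f_1,\dots,f_d$ are bounded and linearly independent.
- **(A2)** All entries of $\bar A$ are at least $\eta$. Each aliased state leaves the pair in one step with probability at least $\eta$.

Let $\mathcal H_0$ be the class of non-aliased $d$-state HMMs with all transition probabilities at least $\eta$. Let $\mathcal H_1$ be the class of minimal 2A-HMMs satisfying (A2), with any $i_0$.

By (A1), the Gram matrix $\bar K$ of the densities is invertible. The functions $g=\bar K^{-1}f$ are bounded and satisfy $\int g_if_j=\delta_{ij}$.

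The aliased $2\times2$ block of the transition matrix has trace $a+\kappa$. If its column sums are $s',s''\le\theta$, then $a=\beta s'+(1-\beta)s''$. Hence $\eta\le a\le\theta$ and $-a\le\kappa\le\theta$. Also, from any state, a fixed non-aliased state is reached in two steps with probability at least $\eta^2$. Thus all our chains mix at a uniform geometric rate.

## 3 Decomposing the likelihood ratio

Fix $H\in\mathcal H_1$. Write $P_H,E_H$ for its law and expectation, and $P,E,p$ for the law, expectation and density of its merged version. The likelihood ratio is $\Lambda_s=(p_H/p)(Y_1,\dots,Y_s)$. By (A2), $\Lambda_s\le\Lambda_{s-1}/\eta$.

By (1), $H$ differs from its merged version through stretches spent in the coordinate $*$, during which $\phi$ is emitted. For a time interval $J$ we therefore define
$$L(J)=\frac{\prod_{s\in J}\phi(Y_s)}{p((Y_s)_{s\in J})},\qquad L(\emptyset)=1,\qquad L_t=L(-t,0].$$
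Here the process is extended to negative times. Note that $EL(J)=1$.

Under $P$, the law of a hidden state given earlier outputs has entries in $[\eta,1]$, and so does $\pi$. So the outputs before and after a given time have a joint density within a factor $\eta^{\pm1}$ of the product of their marginals. In particular, for adjacent intervals,
$$\eta\,L(J)L(J')\le L(J\cup J')\le L(J)L(J')/\eta.\tag{2}$$
We refer to both statements as (2). All omitted proofs are in the Appendix.

**Lemma 1.** *There is a convex function $\psi$ on $[1,\infty)$, depending on $\bar A$ and $i_0$, such that for all $t\ge0$,*
$$|\log EL_t^\lambda-t\psi(\lambda)|\le(\lambda-1)\log\tfrac1\eta,\qquad c(\lambda-1)\le\psi(\lambda)\le(\lambda-1)\log\tfrac1a.\tag{3}$$

It follows that $\kappa_\lambda=e^{-\psi(\lambda)/\lambda}$ is continuous and strictly decreasing, with $\kappa_1=1$ and $\kappa_\lambda\ge a^{1-1/\lambda}$. Define
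$$\alpha=\max\{\lambda\in[1,3]:|\kappa|\le\kappa_\lambda\},\qquad h=h(H)=\sigma^2\sum_{0\le k\le\log_+(1/\sigma)}e^{(2-\alpha)k}.\tag{4}$$
Then $\alpha\ge1+c$ and $\kappa_\alpha\le1-c$. If $\alpha<3$, then $|\kappa|=\kappa_\alpha>a$, and so $\kappa=\kappa_\alpha$.

For a nonnegative sequence $w=(w_t)_{t\ge0}$ put
$$W_s(w)=\sum_{t=0}^sw_tL(s-t,s],\qquad \mathcal E(w)=E\min\Big(\sum_{t\ge0}w_tL_t,\,1\Big)^2.$$
The functional $\sqrt{\mathcal E}$ is monotone and subadditive, and $E\min(W_s(w),1)^2\le\mathcal E(w)$. For a single term, (3) gives
$$E\min(xL_t,1)^2\le Cx^\lambda e^{t\psi(\lambda)},\qquad x\ge0,\quad 1\le\lambda\le2.\tag{5}$$

From now on $w$ denotes the sequence $w_t=\sigma|\kappa|^t$ of $H$. Let $V_s=\sum_{r=0}^s\theta^rW_{s-r}(w)$, with $V_{-1}=0$.

**Lemma 2.** *For $0<\epsilon\le1$, we have $\mathcal E(\epsilon w)\le C\epsilon h$.*

**Lemma 3.** *For $s\ge1$, we have $|\Lambda_s-\Lambda_{s-1}|\le C\min(V_{s-2},1)\max_{r<s}\Lambda_r$.*

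## 4 The information in aliasing

The next lemma defines the Kullback–Leibler rate and shows that the log-likelihood ratio concentrates around it.

**Lemma 4.** *For each $H\in\mathcal H_1$ there is $I=I(H)\in[0,\log\frac1\eta]$ such that, for all $T$,*
$$|E_H\log\Lambda_T-TI|\le C,\qquad E_H(\log\Lambda_T-TI)^2\le C(1+TI).$$

So a *known* model $H$, which may vary with $T$, can be told from its merged version with vanishing errors iff $TI\to\infty$. The first question is thus answered by the size of $I$.

**Theorem 1.** *Uniformly over $\mathcal H_1$, $I(H)\asymp h(H)$. In particular, for fixed $\bar A,i_0,\kappa$ and $\sigma\to0$, the rate $I$ is of order*
$$\begin{cases}\sigma^2&\text{if }\kappa<\kappa_2,\\ \sigma^2\log(1/\sigma)&\text{if }\kappa=\kappa_2,\\ \sigma^\alpha,\ \text{with }1<\alpha<2,&\text{if }\kappa>\kappa_2.\end{cases}$$

## 5 Detecting a 2A-HMM

Now suppose that $\bar A$, $i_0$, $R$ and $\kappa$ are all unknown. The minimax risk of detection is
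$$\mathcal R_T(r)=\inf_{\text{tests}}\Big[\sup_{H\in\mathcal H_0}P_H(\text{reject})+\sup_{H\in\mathcal H_1:\ TI(H)\ge r}P_H(\text{accept})\Big].$$
Put
$$r_T=\begin{cases}\frac12\log\log T&\text{for overlapping outputs},\\ \log\log\log T&\text{for disjoint outputs}.\end{cases}$$

**Theorem 2.** *Assume (A1) and let $0<\epsilon<1$. As $T\to\infty$:*

*(i) For every $\eta$, $\mathcal R_T((1+\epsilon)r_T)\to0$.*

*(ii) There are a positive matrix $\bar A$ and an index $i_0$ such that, for all sufficiently small $\eta$, $\mathcal R_T((1-\epsilon)r_T)\to1$ even if $\bar A$ and $i_0$ are revealed.*

*In (ii), every positive $\bar A$ can be used if the outputs are disjoint. The same is true if some $f_j/f_{i_0}$ is essentially unbounded on $\{f_{i_0}>0\}$, as for Gaussian outputs.*

**High level description.** Consider blocks of $b$ outputs. By (5), stretches of length $t$ matter only if $\log w_t$ comes near
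$$\Gamma(t)=\max_{1\le\lambda\le2}\ -\frac{\log b+t\psi(\lambda)}{\lambda}.$$
The function $\Gamma$ is convex. A model with $bI\asymp1$ gives a line $t\mapsto\log\sigma+t\log|\kappa|$ lying below $\Gamma+O(1)$, and the data see only the part of the line close to $\Gamma$.

For overlapping outputs, $\Gamma$ can be curved on a range of length $\log b$. About $\sqrt{\log b}$ tangent lines then approach it in different places. For disjoint outputs, $\Gamma$ is polygonal. Only the order of magnitude of the angle between the line and an edge matters, which leaves about $\log\log b$ lines. In both cases $r_T$ is the logarithm of this count.

### 5.1 Counting the alternatives

**Lemma 5.** *For all $B,\delta>0$ there is $\epsilon_0>0$ with the following property. Let $H,H'\in\mathcal H_1$ have the same $i_0$, and put $w^\Delta_t=|\kappa^tR-\kappa'^tR'|$. Suppose that*
$$b\,h(H)\le B,\qquad b\,|\bar A-\bar A'|^2\le\epsilon_0,\qquad b\,\mathcal E(w^\Delta)\le\epsilon_0,$$
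*where $\mathcal E$ refers to the merged version of $H$. Then the laws of $b$ outputs under $H$ and $H'$ are within $\delta$ in total variation.*

Let $\rho=r_T^{1/4}T^{-1/2}$.

**Lemma 6.** *Fix $B,\delta>0$ and let $1\le b\le BT/r_T+1$. Consider a set of models in $\mathcal H_1$ with the same $i_0$, with $bI\le3B$, and with merged matrices in one cube of side $\rho$. For large $T$, it can be split into at most $N_T$ groups, in each of which the laws of $b$ outputs are within $\delta$ in total variation. Here*
$$N_T=C(\log T)^{1/2}(\log\log T)^2$$
*in general, and $N_T=C\log\log T$ for disjoint outputs. The constant may depend on $B$ and $\delta$.*

In both cases $\log N_T=(1+o(1))r_T$.

### 5.2 The test

We combine tests against the members of a finite cover, following Le Cam (1973). Fix a small $\delta>0$, a number $\gamma>0$ with $(1-3\gamma)(1+\epsilon)>1$, and a large constant $B$. For $j\ge0$ let
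$$I_j=2^j(1+\epsilon)r_T/T,\qquad b_j=\lceil B/I_j\rceil,\qquad k_j=\lfloor T/b_j\rfloor.$$
Say that $H$ has *level* $j$ if $I_j\le I(H)<2I_j$. Since $I\le\log(1/\eta)$, such a model satisfies $B\le b_jI\le3B$.

Tile the matrices by cubes of side $\rho$. For each level $j$, cube and index $i_0$, apply Lemma 6 with $b=b_j$ and accuracy $\gamma\delta$. Choose a representative from each group. The test has three steps:

1. Compute $\hat A$ by normalizing the columns of $\sum_{t<T}g(Y_{t+1})g(Y_t)^{\mathsf T}$. Keep the representatives whose merged matrix is entrywise within $2\rho$ of $\hat A$.
2. For each kept representative $H'$ of level $j$, cut the data into $k_j$ blocks of length $b_j$. Mark a block if its log-likelihood ratio for $H'$ against the merged version of $H'$ is at least $(1-\gamma)B$.
3. Declare aliasing if some representative marks at least $(1-\gamma)k_j$ of its blocks.

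### 5.3 The lower bound

For a model $H_j$ with sequence $w^j$, let $m_j(t)=\min_{1\le\lambda\le2}(w^j_t)^\lambda e^{t\psi(\lambda)}$. Models for which these functions barely overlap have nearly uncorrelated likelihood ratios.

**Lemma 7.** *Let $H_1,\dots,H_N\in\mathcal H_1$ share $\bar A$ and $i_0$. Suppose that $TI(H_j)=(1-\epsilon)r_T$, that $\log N=(1+o(1))r_T$, and that*
$$T\sum_{t\ge0}\sqrt{m_j(t)m_k(t)}\le N^{-2}\qquad\text{for }j\ne k.\tag{6}$$
*Then, on $T$ outputs, the total variation distance between $P$ and $\frac1N\sum_jP_{H_j}$ tends to zero.*

The next two lemmas supply the models and the curvature.

**Lemma 8.** *Fix a positive $\bar A$, an index $i_0$ and a compact interval in $(a,1)$. For small enough $\eta$ there is $I_0>0$ such that every $\kappa$ in the interval and every $I\in(0,I_0)$ are attained together by some $H\in\mathcal H_1$ with this $\bar A$ and $i_0$.*

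**Lemma 9.** *If the outputs overlap, there are a positive $\bar A$ and an index $i_0$ for which $\psi$ is smooth, with $\psi''>0$, on some interval $[\lambda_-,\lambda_+]\subset(1,2)$. If some $f_j/f_{i_0}$ is essentially unbounded on $\{f_{i_0}>0\}$, this holds for every positive $\bar A$.*

## 6 Examples

By uniform mixing, the Weiss–Nadler statistic equals $\sigma+O_P(T^{-1/2})$ uniformly over $\mathcal H_1$. Their threshold is of larger order than $T^{-1/2}$, so their test has vanishing power whenever $\sigma=O(T^{-1/2})$. For fixed $\kappa>\kappa_2$, Theorems 1 and 2 give detection as soon as $\sigma\ge C(r_T/T)^{1/\alpha}$. Since $\alpha\to1$ as $\kappa\to1$, the gap in sample size can be nearly quadratic.

For disjoint outputs, $\psi(\lambda)=(\lambda-1)\log(1/a)$. Thus $\kappa_2=\sqrt a$, and $\alpha=\log(1/a)/\log(\kappa/a)$ for $\kappa>\sqrt a$. With $a=0.5$ and $\kappa=0.9$ we get $\alpha\approx1.18$. About $\sigma^{-1.18}$ outputs then suffice, in place of $\sigma^{-2}$.

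For general outputs and $\bar A=\pi\mathbf 1^{\mathsf T}$, the critical value is $\kappa_2=\big(\int\phi^2/\langle\pi,f\rangle\big)^{-1/2}$.

**Remark.** As in the analysis of Weiss and Nadler, the output densities are taken as known. Assumption (A2) is stronger than their ergodicity assumption, and we do not treat $\eta\to0$. The test of Section 5.2 serves to locate the threshold, and we make no claim about its practicality.

## A Proofs for Section 3 (Decomposing the likelihood ratio)

### A.1 Proof of Lemma 1

We have $EL_t^\lambda=\int(\prod\phi)^\lambda p^{1-\lambda}$. By (2), its logarithm is additive in $t$ up to an error $(\lambda-1)\log(1/\eta)$. Fekete's lemma gives the limit $\psi$ and the first bound. Convexity follows from Hölder's inequality.

Keeping only the hidden path that stays at $i_0$ gives $L_t\le1/(\pi_{i_0}a^{t-1})\le\eta^{-t}$ for $t\ge1$. This gives the upper bound on $\psi$.

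For the lower bound write $L(0,t]=\prod_{s=1}^t\ell_s$, where $\ell_s=\phi(Y_s)/p(Y_s\mid\mathcal F_{s-1})$. By Jensen's inequality,
$$E[\ell_s^\lambda\mid\mathcal F_{s-1}]\ge\exp\big\{(\lambda-1)D\big(\phi\,\|\,p(\cdot\mid\mathcal F_{s-1})\big)\big\}.$$
The bounded function $g_{i_0}$ has mean $1$ under the first density and mean at most $\theta$ under the second. By Pinsker's inequality the divergence is at least $c$. ∎

### A.2 Proof of Lemma 2

Let $G_t=\kappa_\alpha^tL_t$, so that $EG_t^\alpha\asymp1$ and $EG_t=\kappa_\alpha^t$. For $x\ge1$ let $\tau_x=\min\{t:G_t>x\}$ and $Z_x=\#\{t:G_t>x\}$. We claim that
$$P(\tau_x<\infty)\asymp x^{-\alpha},\qquad EZ_x^4\le Cx^{-\alpha}.\tag{7}$$
Since $L_1\le1/\eta$, (2) gives $x<G_{\tau_x}\le Cx$. For $t\le n$ it also gives $E[G_n^\alpha;\tau_x=t]\asymp x^\alpha P(\tau_x=t)$. Moreover $E[G_n^\alpha;\tau_x>n]\le x^{\alpha-1}\kappa_\alpha^n\to0$. Summing over $t$ proves the first claim. Given $\tau_x=t$, the event $G_{t+r}>x$ has probability at most $C\kappa_\alpha^r$, by (2) and Markov's inequality. So $Z_x$ has a geometric tail given $\tau_x<\infty$, which proves the second claim.

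On $\{\tau_x=\infty\}$,
$$\sum_tG_t\le\sum_t\min(G_t,1)+\sum_{0\le k\le\log x}e^{k+1}Z_{e^k}.$$
The right side has $L^4$ norm at most $\sum_t\kappa_\alpha^{t/4}+C\sum_ke^{k(1-\alpha/4)}\le Cx^{1-\alpha/4}$, because $\alpha\le3$. Together with (7), this gives $P(\sum_tG_t>x)\le Cx^{-\alpha}$. Since $|\kappa|\le\kappa_\alpha$,
$$\mathcal E(\epsilon w)\le C\epsilon^2\sigma^2\sum_{0\le k\le\log_+(1/(\epsilon\sigma))}e^{(2-\alpha)k}.$$
This sum has at most $1+\log(1/\epsilon)$ more terms than the one in (4), and each term is at most $e$ times the previous one. It is therefore larger by a factor of at most $C/\epsilon$. ∎

### A.3 Proof of Lemma 3

Let $\nu_s$ be the law under $P$ of the hidden state at time $s+1$ given $\mathcal F_s$. Put $D_s=\operatorname{diag}f(Y_s)/\langle f(Y_s),\nu_{s-1}\rangle$. Then $\nu_s=\bar AD_s\nu_{s-1}$, and $E[D_s\mid\mathcal F_{s-1}]$ is the identity. The entries of $D_s$ are at most $1/\eta$, and $(D_s)_{i_0i_0}=\ell_s$.

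Let $x_s$ consist of the first $d$ coordinates of $\tilde A\tilde F(Y_s)\cdots\tilde A\tilde F(Y_1)\binom\pi0/p(Y_1,\dots,Y_s)$. Then $x_s\ge0$ and $\mathbf 1^{\mathsf T}x_s=\Lambda_s$. Eliminating the coordinate $*$ gives
$$x_s=\bar AD_sx_{s-1}+\xi_s,\qquad \xi_s=\sum_{t=0}^{s-2}\ell_s\ell_{s-1}\cdots\ell_{s-t}\ \kappa^tR\,D_{s-t-1}x_{s-t-2}.\tag{8}$$
Here $\mathbf 1^{\mathsf T}\xi_s=0$, and by (2), $|\xi_s|\le CW_{s-1}(w)\max_{r<s}|x_r|$.

Consider any adapted recursion $z_s=\bar AD_sz_{s-1}+\xi_s$ with $\mathbf 1^{\mathsf T}\xi_s=0$. Then $\mu_s=\mathbf 1^{\mathsf T}z_s$ is a $P$-martingale. Let $o_s$ be the oscillation of the ratios $z_s(i)/\nu_s(i)$. We claim that
$$|\mu_s-\mu_{s-1}|\le o_{s-1},\qquad |z_s|\le|\mu_s|+o_s,\qquad o_s\le\theta o_{s-1}+C|\xi_s|.\tag{9}$$
Both $\mu_{s-1}$ and $\mu_s$ are averages of the ratios at time $s-1$, with weights $\nu_{s-1}$ and $D_s\nu_{s-1}$ respectively. This gives the first two bounds. Apart from the term $\xi_s$, the ratios are updated by the row stochastic matrix with entries
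$$\bar A_{ij}(D_s\nu_{s-1})_j/\nu_s(i)\ \ge\ \eta\,(D_s\nu_{s-1})_j.$$
Its rows share mass $\eta$, so it contracts oscillation by $\theta$. This gives the third bound.

For $z=x$ we have $o_0=0$, and (9) yields $|\Lambda_s-\Lambda_{s-1}|\le CV_{s-2}\max_{r<s}\Lambda_r$. Also $|\Lambda_s-\Lambda_{s-1}|\le\Lambda_{s-1}/\eta$. ∎

## B Proofs for Section 4 (Information)

### B.1 Proof of Lemma 4

Let $A$ be the transition matrix of $H$. Let $K_T(\mu)$ be the divergence from $P$ of $T$ outputs of $H$, when the first hidden state has law $\mu$. The difference $\sum_x\mu_xK_T(x)-K_T(\mu)$ is the mutual information between that state and the outputs, so it lies in $[0,\log(d+1)]$. The chain rule and (2) therefore give
$$K_{s+T}(\mu)=K_s(\mu)+\sum_x(A^s\mu)_xK_T(x)+O(1).\tag{10}$$

Take $s=2$. The columns of $A^2$ share mass $\eta^2$, so the oscillation of $x\mapsto K_{T+2}(x)$ is at most $1-\eta^2$ times that of $K_T$, plus $C$. These oscillations are thus bounded. By (10), $K_T$ at the stationary law is additive up to $O(1)$. Hence $K_T(\mu)=TI+O(1)$ for some $I$ and every $\mu$.

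Let $d_s=E_H[\log(\Lambda_s/\Lambda_{s-1})\mid\mathcal F_{s-1}]\in[0,\log\frac1\eta]$ and $S_t=\sum_{s\le t}d_s$. On $[0,1/\eta]$ we have $x\log^2x\le C(x\log x-x+1)$. So the $P_H$-martingale $\log\Lambda_t-S_t$ has conditional variances at most $Cd_s$. Its second moment at time $T$ is at most $C(1+TI)$.

It remains to bound the variance of $S_T$. By the first part and (2),
$$E_H[S_t-S_s\mid\mathcal F_s]=(t-s)I+O(1).$$
Cut time into at most $1+TI$ blocks of length at most $\lceil1/I\rceil$. The increment $X$ of $S$ over a block satisfies
$$E_HX^2\le2E_H\sum_sd_s\,E_H\Big[\sum_{r\ge s}d_r\ \Big|\ \mathcal F_{s-1}\Big]\le C,$$
where both sums run over the block. Over the same block, the martingale $E_H[S_T\mid\mathcal F_s]$ changes by $X+O(1)$. Summing over blocks gives $\operatorname{Var}_HS_T\le C(1+TI)$. ∎

### B.2 Proof of Theorem 1

**The upper bound.** By Lemma 2 and subadditivity, $E\min(V_s,1)^2\le Ch$. Let $\tau$ be the first time that $\Lambda_s>2$. Lemma 3 gives $E(\Lambda_{\tau\wedge b}-1)^2\le Cbh$. Therefore
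$$P_H(\tau\le b)\le(2/\eta)P(\tau\le b)\le Cbh.$$
For $b=\lfloor c/h\rfloor$ we get $P_H(\Lambda_b\le2)\ge1/2$, and Lemma 4 forces $bI\le C$. If $b\ge1$, this gives $I\le Ch$. If $b=0$, use $I\le\log(1/\eta)$.

**A lower bound from correlations.** Let $\Pi=\operatorname{diag}\pi$ and define the bounded variables
$$\chi^+=u^{\mathsf T}\big(g(Y_2)-\bar Ag(Y_1)\big),\qquad \chi^-_t=g(Y_{-t-1})^{\mathsf T}\Pi^{-1}v-g(Y_{-t})^{\mathsf T}\Pi^{-1}\bar Av.$$
Under $P$, $\chi^+$ has mean zero given the outputs up to time $0$. Let $U$ be a bounded function of finitely many of those outputs. Shift time by a large $s$ and condition on $\mathcal F_s$. The Pinsker and Cauchy–Schwarz inequalities bound $(E_HU\chi^+)^2$ by $C\,E_HU^2\,E_H\log(\Lambda_{s+2}/\Lambda_s)$. Averaging over $s$ gives
$$(E_HU\chi^+)^2\le C\,I\,E_HU^2.\tag{11}$$

In (1), integrating against $\chi^+$ produces the row vector $(u^{\mathsf T},0)\tilde A-(u^{\mathsf T}\bar A,0)=(0,1)$. The choice $U=g(Y_0)^{\mathsf T}\Pi^{-1}v$ gives $E_HU\chi^+=(0,1)\tilde A\binom v0=\sigma$. Hence $I\ge c\sigma^2$. This finishes the proof if $\alpha=3$ or $\sigma\ge c$. So assume that $\sigma$ is small and $\kappa=\kappa_\alpha\ge\eta$.

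Integrating against $\chi_t^-$ produces the column vector $\tilde A\binom v0-\binom{\bar Av}0=\binom0\sigma$. For an event $Q$ determined by the outputs in $(-t,0]$, we therefore have
$$E_H[\chi_t^-\,1_Q\,\chi^+]=\sigma\int_Q\Xi(y),\qquad \Xi(y)=\big[\tilde A\tilde F(y_0)\tilde A\cdots\tilde F(y_{1-t})\tilde A\big]_{**}.\tag{12}$$

**Expanding over paths.** Let $G(J)=\kappa^{|J|}L(J)$ and $\Sigma_t=1+\sum_JG(J)$, where $J$ runs over nonempty subintervals of $(-t,0]$. Expand $\Xi$ as a sum over paths.

The path that stays at $*$ contributes $\kappa G_t\,p(y)$. Any other path has $m\ge1$ maximal stretches outside $*$. They alternate with $m+1$ stretches at $*$, of which the first and last may be empty. Summed over its states, a stretch $J$ outside $*$ contributes at most $C\sigma p(y_J)$ in absolute value. A stretch at $*$ contributes at most $CG(J)p(y_J)$. By (2), these paths total at most $p(y)\sum_{m\ge1}(C\sigma)^m\Sigma_t^{m+1}$.

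The same expansion of (1) gives $p_H(y)\le p(y)\sum_{m\ge0}(C\sigma\Sigma_t)^m$. Thus, when $\sigma\Sigma_t\le c$,
$$\Xi(y)\ge(\kappa G_t-C\sigma\Sigma_t^2)\,p(y),\qquad p_H(y)\le2p(y).\tag{13}$$

**Controlling $\Sigma_t$.** With $\tau=\tau_x$ as in A.2, we claim that
$$E[\Sigma_\tau;\tau<\infty]\le Cx^{1-\alpha}.\tag{14}$$
Take $J=(-r',-r]$ with $0\le r<r'\le\tau<\infty$. Then $0<G_r\le x$ and $G(J)\le Cx/G_r$. Given the outputs in $(-r',0]$, with $\tau\ge r'$, the probability that $\tau<\infty$ is at most $C(G_{r'}/x)^\alpha$, by (2) and (7). So $J$ contributes at most
$$Cx^{-\alpha}E\big[G_r^\alpha\,G(J)^{1+\alpha};\ 0<G_r\le x,\ G(J)\le Cx/G_r\big].$$
For $z\ge1$, (7) gives
$$\sum_tE[G_t^{1+\alpha};G_t\le z]\le C+\sum_{0\le k\le\log z}e^{(k+1)(1+\alpha)}EZ_{e^k}\le Cz.$$
By (2), the sum over $r'$ is thus at most $Cx^{1-\alpha}EG_r^{\alpha-1}$. Finally, $EG_r^{\alpha-1}\le Ce^{-cr}$. For $\alpha\le2$ this is Jensen's inequality. For $\alpha>2$ it is Hölder's inequality between the exponents $1$ and $\alpha$. Summing over $r$ proves (14).

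**Choosing $U$.** Write $\tau(k)=\tau_{e^k}$. By (7) and (14), there is a constant $K$ such that the events
$$Q_k=\{\tau(k)\le n_k,\ \Sigma_{\tau(k)}\le Ke^k\}$$
satisfy $P(Q_k)\asymp e^{-\alpha k}$ for large enough finite $n_k$. Let $k_0$ be the largest integer with $\sigma e^{k_0}\le c/K^2$, and put
$$U=\sum_{k=0}^{k_0}e^k\,1_{Q_k}\,\chi^-_{\tau(k)},\qquad S=\sum_{k=0}^{k_0}e^{(2-\alpha)k}\asymp h/\sigma^2.$$
On $Q_k$, (13) gives $\Xi\ge ce^kp$ and $p_H\le2p$. By (12), $E_HU\chi^+\ge c\sigma S$. Since the coefficients grow geometrically, $U^2\le C\sum_ke^{2k}1_{Q_k}$, and so $E_HU^2\le CS$. Now (11) gives $I\ge c\sigma^2S\ge ch$. ∎

## C Proofs for Section 5 (Detection)

### C.1 Proof of Lemma 5

Define $x'_s$ and $\Lambda'_s$ as in A.3, with $H'$ in the numerator but the same denominator $p$. Then $x'$ satisfies (8) with $\kappa',R'$ and the additional term $(\bar A'-\bar A)D_sx'_{s-1}$. Put $W_s=W_s(w)$ and $W'_s=W_s(w^\Delta)+|\bar A-\bar A'|$. The difference $z=x-x'$ satisfies (9) with
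$$|\xi_s|\le CW_{s-1}\max_{r<s}|z_r|+CW'_{s-1}\max_{r<s}\Lambda'_r.$$
Define
$$\Phi_s=\mu_s^2+\big(\max_{r\le s}\mu_r-\mu_s\big)^2+\big(\mu_s-\min_{r\le s}\mu_r\big)^2+\sum_{r<s}o_r^2+\tfrac4\eta\,o_s^2.$$
Then $\max_{r\le s}|z_r|^2\le C\Phi_s$. Also $\Phi_0\le C\epsilon_0$, since $\pi$ is a Lipschitz function of $\bar A$ under (A2).

The second bracket at time $s$ is the positive part of its previous value minus $\mu_s-\mu_{s-1}$, and similarly for the third. Hence each of the first three terms grows by at most $o_{s-1}^2$ in conditional mean. By (9) and convexity, $o_s^2\le\theta o_{s-1}^2+C|\xi_s|^2$. It follows that
$$E[\Phi_s\mid\mathcal F_{s-1}]\le(1+CW_{s-1}^2)\Phi_{s-1}+CW_{s-1}'^2\max_{r<s}\Lambda_r'^2.$$

Let $\tau$ be the first $s$ at which $\sum_{r\le s}W_r^2>K$, or $\Lambda'_s>K$, or $\sum_{r\le s}W_r'^2>\sqrt{\epsilon_0}$. Stopped at $\tau$, the process
$$\Phi_s\prod_{r<s}(1+CW_r^2)^{-1}-CK^2\sum_{r<s}W_r'^2$$
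is a supermartingale. So $E\Phi_{\tau\wedge b}\le Ce^{CK}K^2\sqrt{\epsilon_0}$. By Markov's inequality, the maximal inequality for $\Lambda'$ and Lemma 2,
$$P(\tau<b)\le b\,\mathcal E(w/\sqrt K)+1/K+C\sqrt{\epsilon_0}\le CB/\sqrt K+1/K+C\sqrt{\epsilon_0}.$$
Taking $K$ large and then $\epsilon_0$ small makes $\Lambda_b-\Lambda'_b$ uniformly small in $P$-probability.

For any $M$, the total variation distance is
$$E(\Lambda_b-\Lambda_b')_+\le P_H(\Lambda_b>M)+E\min(|\Lambda_b-\Lambda'_b|,M).$$
Since $bI\le CB$, Lemma 4 makes the first term at most $\delta/2$ for some $M=M(B,\delta)$. The second is at most $\delta/2$ for small $\epsilon_0$. ∎

### C.2 Proof of Lemma 6

Put $q=\log T$, and let $t_1\asymp q$ satisfy $\theta^{t_1}\le T^{-2}$. For $t\le t_1$, the densities of $t$ outputs under different merged matrices in the cube agree up to a factor $e^{Ct\rho}=1+o(1)$. On this range we may therefore use $a$, $\psi$ and $\Gamma$ of one fixed member for all members.

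By Theorem 1, $h\le CB/b$. Also $b\rho^2\to0$. By Lemma 5, it suffices to make $b\,\mathcal E(w^\Delta)$ small within each group.

Fix a small $\epsilon_1>0$, on which the numbers of groups below may depend. With $O(1)$ groups we fix the sign of $\kappa$ and fix $uv^{\mathsf T}$ to within $\epsilon_1$. Then $w^\Delta\le\epsilon_1w+|w-w'|$ termwise, and $b\,\mathcal E(\epsilon_1w)\le CB\epsilon_1$. It remains to make $b\,\mathcal E(|w-w'|)$ small.

If $|\kappa|,|\kappa'|\le\eta/2$, then $L_t\le\eta^{-t}$ gives
$$\sum_t|w_t-w'_t|L_t\le C\big(|\sigma-\sigma'|+\sigma|\kappa-\kappa'|\big).$$
As $\sigma^2\le CB/b$, these models need $O(1)$ groups. For the others, the lines $y(t)=\log\sigma+t\log|\kappa|$ have slopes in a bounded interval.

With $\lambda=\min(\alpha,2)$ we have $w_t^\lambda e^{t\psi(\lambda)}\le C\sigma^\lambda\le Ch$. Hence, for a constant $C_B$,
$$y(t)\le\Gamma(t)+C_B\qquad\text{on }[0,t_1].\tag{15}$$

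**General outputs.** Let $\zeta_t=q^{-3}e^{\Gamma(t)}$ for $t\le t_1$, and $\zeta_t=C\theta^t$ for $t>t_1$. By (5) and subadditivity,
$$\sqrt{\mathcal E(\zeta)}\le Cq\,(q^3b)^{-1/2}+C/T=o(b^{-1/2}).$$
It is enough to group the lines so that, at each $t\le t_1$, two lines in a group either differ by at most $2\epsilon_1$ or are both at most $\Gamma(t)-3\log q$. For then $|w-w'|\le C\epsilon_1w+\zeta$.

Let $s_i=i/\sqrt q$. Let $t(s)$ be the smallest minimizer of $\Gamma(t)-st$ on $[0,t_1]$, which is nondecreasing in $s$. Consider a line with slope in $[s_i,s_{i+1}]$. For $t>t_+=t(s_{i+2})$, (15) gives
$$\Gamma(t)\ge\Gamma(t_+)+s_{i+2}(t-t_+)\ge y(t)-C_B+(t-t_+)/\sqrt q.$$
The symmetric bound holds to the left of $t(s_{i-1})$. So for large $q$, we have $y\le\Gamma-3\log q$ outside the window
$$\big[\,t(s_{i-1})-4\sqrt q\log q,\ \ t(s_{i+2})+4\sqrt q\log q\,\big].$$

There are $O(\sqrt q)$ values of $i$. By telescoping, the windows have total length $O(q\log q)$. Subdivide $[s_i,s_{i+1}]$ into pieces whose length times that of the window is at most $\epsilon_1$. This makes $O(\sqrt q\log q)$ pieces in all. For two lines with slopes in one piece, $y-y'$ varies by at most $\epsilon_1$ on the window.

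The lines that never exceed $\Gamma-3\log q$ form one group. By (15), any two other lines from one piece differ by at most $3\log q+C_B+\epsilon_1$ on the window. So $O(\log q)$ groups per piece suffice, for a total of $O(\sqrt q\log^2q)$.

**Disjoint outputs.** For $t\ge1$, $L_t$ now equals $1/(\pi_{i_0}a^{t-1})$ if the last $t$ outputs all come from $\phi$, and zero otherwise. Hence $EL_tL_{t'}\le Ca^{-\min(t,t')}$.

Let $t_0$ be the least integer with $a^{t_0}\le\epsilon_1/b$. For large $T$ we have $t_0\le t_1$. For a sequence $\omega$, put $\|\omega\|^2=\sum_{t\le t_0}\omega_t^2a^{-t}$. The kernel $a^{|t-t'|/2}$ is bounded on $\ell^2$, and runs longer than $t_0$ have probability at most $\epsilon_1/b$. So for $\omega\ge0$,
$$\mathcal E(\omega)\le\epsilon_1/b+C\|\omega\|^2.$$
It suffices to group the sequences $w$ so that $\|w-w'\|^2\le\epsilon_1/b$.

In the rest of the proof, constants may depend on $B$ and $\epsilon_1$. Here $e^{\Gamma(t)}=\max_\lambda a^t(ba^t)^{-1/\lambda}$, so (15) gives $w_t\le Ca^t$ for $t\le t_0$. The current run of outputs from $\phi$ has length exactly $t$ with probability at least $ca^t$. Therefore $\|w\|^2\le C\mathcal E(w)\le C/b$, and $O(1)$ groups fix $\|w\|$ to the required accuracy.

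In orthonormal coordinates, $w/\|w\|$ is proportional to $(e^{zt})_{t\le t_0}$, where $z=\log(|\kappa|/\sqrt a)$ is bounded. The speed of this curve is the standard deviation of $t$ under the weights $e^{2zt}$. That is at most $\min(t_0,C/|z|)$. The curve thus has length $O(\log q)$, and $O(\log q)$ groups suffice. ∎

### C.3 Proof of Theorem 2(i)

Under both hypotheses, $g(Y_{t+1})g(Y_t)^{\mathsf T}$ has mean $\bar A\Pi$. By uniform mixing and Chebyshev's inequality, $\hat A$ is entrywise within $\rho$ of $\bar A$ with probability $1-o(1)$, uniformly.

**Power.** Let $H$ have level $j$ and representative $H'$. On the above event $H'$ is kept. Under $H'$, Lemma 4 shows that a block is unmarked with probability at most $C/(\gamma^2B)$. Under $H$ this grows by at most $\gamma\delta$. By Markov's inequality, more than $\gamma k_j$ blocks are unmarked with probability at most $C/(\gamma^3B)+\delta$. This is at most $2\delta$ for large $B$.

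**False alarms.** Let the true model be non-aliased, with matrix $\bar A$. On the above event, every kept representative has its merged matrix $\bar A'$ within $3\rho$ of $\bar A$. There are at most $CN_T$ such representatives at each level.

The divergence between the hidden paths of length $b_j$ under $\bar A$ and $\bar A'$ is $O(b_j\rho^2)=o(1)$. So a block is marked with probability at most $e^{-(1-\gamma)B}+o(1)$. By (2), given the earlier blocks this probability is at most $(2/\eta)e^{-(1-\gamma)B}$. For large $B$ and then large $T$, a representative declares aliasing with probability at most
$$2^{k_j}\big((2/\eta)e^{-(1-\gamma)B}\big)^{(1-\gamma)k_j}\le e^{-(1-2\gamma)k_jB}\le e^{-(1-3\gamma)TI_j}.$$
A union bound gives
$$CN_T\sum_{j\ge0}\exp\{-(1-3\gamma)(1+\epsilon)2^jr_T\}\to0.$$
Thus $\limsup\mathcal R_T((1+\epsilon)r_T)\le2\delta$ for every $\delta>0$. ∎

### C.4 Proof of Lemma 7

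We first show that
$$E\big[\min(V^j_s,1)\min(V^k_s,1)\big]\le C\sum_t\sqrt{m_j(t)m_k(t)}.\tag{16}$$
By subadditivity of $\min(\cdot,1)$, the left side is at most a sum of terms
$$E\big[\min(\theta^rw^j_{|J|}L(J),1)\ \min(\theta^{r'}w^k_{|J'|}L(J'),1)\big],$$
where $J$ and $J'$ end at $s-r$ and $s-r'$. Let $t=|J\cap J'|$, $i=|J|-t$ and $i'=|J'|-t$.

The sets $J\cap J'$, $J\setminus J'$ and $J'\setminus J$ consist of at most three intervals in all. By (2), at the cost of a constant factor we may treat these as independent and $L$ as multiplicative. Integrate out the parts outside $J\cap J'$, using Jensen's inequality and $EL=1$. Then apply $w_{t+i}\le\theta^iw_t$, the Cauchy–Schwarz inequality and (5). The term is at most
$$C\theta^{(r+r'+i+i')/2}\sqrt{m_j(t)m_k(t)}.$$
Summing over $r,r',i,i',t$ proves (16).

Let $M=N^{1-\epsilon/2}$, and let $\tau_j$ be the first time that the likelihood ratio $\Lambda^j$ of $H_j$ exceeds $M$. Since $1/\Lambda^j$ is a supermartingale under $H_j$,
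$$P_{H_j}(\tau_j\le T)\le2P_{H_j}(\Lambda^j_T>M/2).$$
This tends to zero uniformly by Lemma 4, because $\log M-TI=(\epsilon/2+o(1))r_T$. Hence $X_j=\Lambda^j_{\tau_j\wedge T}$ satisfies $E|X_j-\Lambda^j_T|\le2P_{H_j}(\tau_j\le T)\to0$.

We have $EX_j=1$ and $EX_j^2\le M/\eta$. For $j\neq k$, orthogonality of martingale increments, Lemma 3, (16) and (6) give $|\operatorname{Cov}(X_j,X_k)|\le CM^2N^{-2}$. So
$$\operatorname{Var}\Big(\frac1N\sum_jX_j\Big)\le\frac{M}{\eta N}+\frac{CM^2}{N^2}\to0.$$
Thus $\frac1N\sum_j\Lambda_T^j\to1$ in $L^1(P)$. ∎

### C.5 Proof of Lemma 8

Describe the merged chain by its stationary flows $\bar A_{ij}\pi_j$, and fix a state $j\ne i_0$. For small $\beta>0$, split off from $i_0$ a new state of mass $\beta\pi_{i_0}$. Give it the flow $\beta\pi_{i_0}s$ to itself, and the flow $\beta\pi_{i_0}(1-s)$ both to and from $j$. Subtract these three amounts from the corresponding flows of $i_0$. The result is a 2A-HMM whose merged matrix is exactly $\bar A$.

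Its aliased block is diagonal, with entries $s$ and $(a-\beta s)/(1-\beta)$. Choose $s=((1-\beta)\kappa-\beta a)/(1-2\beta)$, so that the trace is $a+\kappa$. Then (A2) holds for small $\eta$ and $\beta$. Since $s$ is an eigenvalue of the block,
$$R_{i_0i_0}=(s-a)(s-\kappa)=\frac{\beta(s-a)^2}{1-\beta}.$$
Also $\delta^{\rm in}=O(\beta)$. So $\sigma$ is of order $\beta$, uniformly in $\kappa$.

The function $E_H\log\Lambda_T=E\Lambda_T\log\Lambda_T$ is continuous in $\beta$ by bounded convergence. By the uniform bound in Lemma 4, so is $I$. Theorem 1 and the intermediate value theorem finish the proof. ∎

### C.6 Proof of Lemma 9

**Existence of $\bar A$.** For $\bar A=\pi\mathbf 1^{\mathsf T}$ we have $\psi(\lambda)=\log\int\phi\,(\phi/\langle\pi,f\rangle)^{\lambda-1}$. This is smooth on $(1,\infty)$, and $\psi''>0$ unless $\langle\pi,f\rangle/\phi$ is a.e. constant on $\{\phi>0\}$.

Suppose it were constant for all positive $\pi$ and all $i_0$. Taking $d$ linearly independent vectors $\pi$ shows that each $f_j/f_i$ is constant on $\{f_i>0\}$. Two overlapping densities would then have the same support and be proportional. This contradicts (A1).

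**Analyticity for every $\bar A$.** Equip the probability vectors with entries at least $\eta$ with Hilbert's metric, the oscillation of $\log(\nu_i/\nu'_i)$. On Lipschitz functions of $\nu$ define
$$\mathcal T_\lambda F(\nu)=\int\phi(y)\Big(\frac{\phi(y)}{\langle f(y),\nu\rangle}\Big)^{\lambda-1}F\Big(\frac{\bar A\operatorname{diag}(f(y))\,\nu}{\langle f(y),\nu\rangle}\Big).$$
Then $\mathcal T_\lambda^t1(\pi)=EL_t^\lambda$. The first ratio is at most $1/\eta$ and its logarithm is $1$-Lipschitz. So $\mathcal T_\lambda$ is holomorphic for $\operatorname{Re}\lambda>1$.

A positive matrix contracts Hilbert's metric by a factor $\vartheta<1$ (Birkhoff, 1957). So does the map inside $F$, uniformly in $y$. Let $\mathcal C_K$ be the cone of positive functions with $K$-Lipschitz logarithm. For real $\lambda>1$, the operator maps $\mathcal C_K$ into $\mathcal C_{\vartheta K+\lambda-1}$.

We use two standard results:

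- On a bounded metric space, a bounded operator on Lipschitz functions that maps $\mathcal C_K$ into $\mathcal C_{K'}$, with $K'<K$, has a simple positive eigenvalue with an eigenfunction in $\mathcal C_K$. The rest of its spectrum lies in a strictly smaller disc (Birkhoff, 1957; Liverani, 1995; Rugh, 2010).
- A simple isolated eigenvalue of a holomorphic family of bounded operators is holomorphic (Kato, 1966, Chapter VII).

For large $K$ the first applies, and the eigenvalue is $e^{\psi(\lambda)}$. So $\psi$ is real analytic on $(1,\infty)$. It remains to show that $\psi$ is not affine.

**Curvature.** Suppose $\psi(\lambda)=(\lambda-1)\mu$. Let the outputs be i.i.d. with density $\phi$, and put $X_t=e^{-\mu t}L_t$. By (3), the $L^{\lambda-1}$ norm of $X_t$ lies in $[\eta,1/\eta]$ for every $\lambda\ge2$. So $X_t\le1/\eta$ almost surely, and $X_t$ has mean at least $\eta$.

Splitting the interval at any position and using (2) gives
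$$X_t\le C\min_{-t<s\le0}\frac{\phi(Y_s)}{\langle\pi,f(Y_s)\rangle}.$$
If some $f_j/\phi$ is essentially unbounded, the right side tends to zero in probability. By bounded convergence the mean of $X_t$ tends to zero, a contradiction. ∎

### C.7 Proof of Theorem 2(ii)

We choose $N$ values $\kappa^{(j)}$ in a fixed compact subinterval of $(a,1)$. Lemma 8 then gives models $H_j$ with $TI(H_j)=(1-\epsilon)r_T$. By Lemma 7, it suffices to check (6) and $\log N\sim r_T$. Constants may now depend on $\bar A$ and $\epsilon$. Again $q=\log T$.

**Overlapping outputs.** Take $\bar A$, $i_0$ and $[\lambda_-,\lambda_+]$ from Lemma 9. The function $\varphi(\mu)=\mu\psi(1/\mu)$ satisfies $\varphi''(\mu)=\mu^{-3}\psi''(1/\mu)\ge c$ on $[1/\lambda_+,1/\lambda_-]$. Choose points $\mu_j$ in this interval with spacing $\Delta=\log q/\sqrt q$. Their number is $N\asymp\sqrt q/\log q$, so $\log N\sim r_T$.

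Let $\kappa^{(j)}=e^{-\varphi(\mu_j)}$, so that $\alpha_j=1/\mu_j$. Theorem 1 gives $\sigma_j\asymp(r_T/T)^{\mu_j}$.

For $j\ne k$ put $\mu=(\mu_j+\mu_k)/2$, and use $\lambda=1/\mu$ in both $m_j$ and $m_k$. This gives
$$\sqrt{m_j(t)m_k(t)}\le\frac{Cr_T}T\exp\Big\{-\lambda t\Big(\frac{\varphi(\mu_j)+\varphi(\mu_k)}2-\varphi(\mu)\Big)\Big\}\le\frac{Cr_T}Te^{-ct\Delta^2}.$$
For any fixed $c'>0$, the terms with $t\ge c'q$ therefore contribute at most $Cr_T\Delta^{-2}e^{-cc'\log^2q}$ to the left side of (6).

For $t<c'q$ use $\lambda=2$. Since $\lambda_+<2$, a small enough $c'$ gives $m_j(t)\le\sigma_j^2e^{t\psi(2)}\le T^{-1-c}$. These terms contribute at most $CqT^{-c}$. Both contributions are $o(N^{-2})$.

**Disjoint outputs.** Take any positive $\bar A$ and any $i_0$. Let $N$ be the largest integer with $N^{6N}\le q$, so that $\log N\sim\log\log\log T$. For $1\le j\le N$ put
$$l_j=N^{6j},\qquad \kappa^{(j)}=\sqrt a\,e^{-1/l_j}.$$
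Since $\kappa_\lambda=a^{1-1/\lambda}$, we have $\alpha_j-2\asymp1/l_j$. Also $\sigma_j^2\le Cr_T/T$, so $\log(1/\sigma_j)\ge l_j/3$ for large $T$. Hence $h(H_j)\asymp\sigma_j^2l_j$, and Theorem 1 gives $\sigma_j^2\asymp r_T/(Tl_j)$.

With $\lambda=2$ we get $m_j(t)\le\sigma_j^2e^{-2t/l_j}$. For $j<k$, the left side of (6) is therefore at most
$$CT\sigma_j\sigma_kl_j\le Cr_T\sqrt{l_j/l_k}\le Cr_TN^{-3}=o(N^{-2}).\qquad∎$$
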